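\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Expl}{Expl}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\clip}{clip}

\title{MF-OMP: A Globally Solvable Formulation of Mean-Field Games\\ and the Sharp Cost of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
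This paper gives a global counterpart of MF-OMO, the optimization formulation of discrete-time mean-field games due to Guo, Hu and Zhang. For Lipschitz data, all Nash equilibrium solutions are captured, to any accuracy, by the paths of an explicit acyclic graph, and hence by a linear program. This formulation, called MF-OMP, yields an algorithm that converges to the whole equilibrium set with no initialization, smoothness, definability, monotonicity or contractivity. For almost every shift of the rewards it finds all equilibria to accuracy $\epsilon$ at cost $O(\log(1/\epsilon))$. In the worst case, with fixed numbers $S$ of states and $A$ of actions, its cost is polynomial in the horizon $T$ and in $1/\epsilon$, times $\Lambda^{(SA-1)T}$, where $\Lambda\ge1$ is the expansion factor of the population dynamics. This exponential rate is shown to be optimal. For finding a single equilibrium, the optimal rate lies between $\Lambda^{2(S-2)T}$ and $\Lambda^{2(S-1)T}$, whatever the number of actions.
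\end{abstract}

\section{Introduction}
Mean-field games, introduced in \cite{HMC,LL}, replace a game among many similar players by a game between one player and a flow of distributions. An equilibrium requires that the player respond optimally to the flow, and that the flow be generated by this response. Most convergent algorithms need a contraction or monotonicity property, and many games with several equilibria have neither.

Guo, Hu and Zhang \cite{GHZ} proved that the equilibria of a general finite-state game are the zeros of one objective function on a simple compact convex set, a problem they named MF-OMO. They deduced that projected gradient descent can retrieve every isolated equilibrium \cite[Theorems 5 and 11]{GHZ}.\footnote{Statement numbers refer to the arXiv version.} Three limitations remain. The problem is nonconvex, so the descent must start within an unspecified distance of the equilibrium sought. The convergence theorem gives no rate, and it requires twice differentiable and definable data. Finally, passing from the objective value to exploitability loses a factor $(1+C_P)^T$, where $C_P$ is the Lipschitz constant of the transitions \cite[Theorem 8]{GHZ}. The recent monograph \cite{GL} still lists local convergence as the guarantee for this approach.

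\paragraph{Our work and approach.}
We assume only Lipschitz continuity. Let $\Lambda\in[1,1+C_P]$ be the expansion factor of the population dynamics, and regard $S$ and $A$ as fixed.
\begin{itemize}
\item The nonconvex problem can be replaced, to accuracy $\epsilon$, by a path problem of size $\poly(T,1/\epsilon)\Lambda^{(SA-1)T}$ that represents \emph{all} equilibria (Theorem \ref{thm:main}). For mean-field independent dynamics this size is polynomial. MF-OMO itself can be minimized globally at polynomial cost for every $\Lambda$ (Proposition \ref{prop:omo}).
\item Successive refinement converges to the whole equilibrium set in every game. For almost every shift of the rewards this set is finite, and the convergence is linear with bounded cost per step (Theorem \ref{thm:refine}).
\item One $\epsilon$-Nash equilibrium can be found at cost $\poly(T,1/\epsilon)\Lambda^{2(S-1)T}$ (Theorem \ref{thm:one}). The key is that some approximate equilibrium stays, at each time, in one of polynomially many affine spaces of dimension at most $2(S-1)$.
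\item No algorithm, even a randomized one, improves the exponent $SA-1$, and the exponent $2(S-1)$ cannot be lowered below $2(S-2)$ (Theorem \ref{thm:lower}). The second bound uses the players' incentives to fold a long interval into one state coordinate and one action coordinate.
\end{itemize}
Thus, for $S\ge 3$, worst-case cost polynomial in the horizon is achievable exactly when $\Lambda=1$. Our algorithms are not gradient methods, and their cost is exponential in $SA$.

\paragraph{Related work.}
Dynamic programming over discretized strategies was used in \cite{KLS} to represent the approximate equilibria of tree games. Linear programs for polynomial optimization problems of bounded treewidth are built in \cite{BM}. Section \ref{sec:omp} applies this known idea along the time axis of MF-OMO. It can also be read as a discretization of the dynamic programming principle for set values in \cite{IZ}. Our refinement scheme is a subdivision method in the spirit of \cite{DH}, and its analysis adapts the genericity argument of \cite{Har} and the parametrization of \cite{KM}. Randomly perturbed fixed-point problems are also studied in \cite{ADDYZ}.

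Since \cite{GHZ}, occupation measures have led to global convergence for monotone games \cite{HZ,ABS}. Without monotonicity, Light \cite{Light} obtains global convergence to one approximate \emph{stationary} equilibrium when the interaction is low dimensional. Like Theorem \ref{thm:one}, his multidimensional method uses simplicial interpolation in the tradition of \cite{Scarf}.

The closest hardness results are those of Yardim, Goldman and He \cite{YGH}. They prove PPAD-completeness when the state space is part of the input. They also use expanding dynamics to show that the mean-field approximation can require exponentially many players, and we borrow this idea of amplification. Our lower bounds concern computation with a fixed state space and are unconditional. One of them reduces from the fixed-point problem of \cite{CT}; folding a long grid direction into two short ones goes back to \cite{CDT}. To our knowledge, the growth rates obtained here are new.

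\section{Problem setup}\label{sec:setup}
We use the model of \cite{GHZ}. The states are $\mathcal S=\{1,\dots,S\}$ and the actions are $\mathcal A=\{1,\dots,A\}$, with $S,A\ge2$. The times are $t=0,\dots,T$, and $H=T+1$. Write $\Delta=\Delta(\mathcal S\times\mathcal A)$ for the simplex of state-action distributions. A \emph{flow} is an element $L$ of $\Delta^H$, and $\|L\|=\max_t\|L_t\|_1$. Given $L$, a player starts from $s_0\sim\mu_0$, draws $a_t\sim\pi_t(\cdot|s_t)$, earns $r_t(s_t,a_t,L_t)$, and moves to $s_{t+1}\sim P_t(\cdot|s_t,a_t,L_t)$. The following is assumed throughout.

\begin{assumption}\label{ass}
For all $t,s,a$ and $\ell,\ell'\in\Delta$, we have $|r_t(s,a,\ell)|\le1$ and
\[
\|P_t(\cdot|s,a,\ell)-P_t(\cdot|s,a,\ell')\|_1\le C_P\|\ell-\ell'\|_1,\qquad
|r_t(s,a,\ell)-r_t(s,a,\ell')|\le C_r\|\ell-\ell'\|_1 .
\]
\end{assumption}

Let $Z\ell$ be the state marginal of $\ell$, and $(\mu\otimes\pi_t)(s,a)=\mu(s)\pi_t(a|s)$. For $v\in\R^S$ define
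\begin{align*}
\Phi_t(\ell)&=\sum_{s,a}\ell(s,a)P_t(\cdot|s,a,\ell),&
Q_t(\ell,v)(s,a)&=r_t(s,a,\ell)+P_t(\cdot|s,a,\ell)^\top v,\\
B_t(\ell,v)(s)&=\max_aQ_t(\ell,v)(s,a),&
D_t(\ell,v)(s,a)&=B_t(\ell,v)(s)-Q_t(\ell,v)(s,a),
\end{align*}
with the convention $\Phi_{-1}(L_{-1})=\mu_0$. The optimal values against a flow are $V^\star_{T+1}(L)=0$ and $V_t^\star(L)=B_t(L_t,V^\star_{t+1}(L))$. They satisfy
\begin{equation}\label{eq:bounds}
\|V_t^\star(L)\|_\infty\le H-t,\qquad 0\le D_t(L_t,V^\star_{t+1}(L))\le2(H-t).
\end{equation}

A policy $\pi$ induces the flow $\Gamma(\pi)$ given by $\Gamma(\pi)_t=\Phi_{t-1}(\Gamma(\pi)_{t-1})\otimes\pi_t$. Conversely, $\Pi(L)$ is the set of policies with $L_t=ZL_t\otimes\pi_t$ for all $t$. A flow is \emph{consistent} if $ZL_t=\Phi_{t-1}(L_{t-1})$ for all $t$; then $L=\Gamma(\pi)$ for every $\pi\in\Pi(L)$. The exploitability $\Expl(\pi)$ is the optimal expected reward against $L=\Gamma(\pi)$ minus that of $\pi$. Telescoping gives
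\begin{equation}\label{eq:expl}
\Expl(\pi)=\mu_0^\top V_0^\star(L)-\sum_tL_t^\top r_t(\cdot,\cdot,L_t)=\sum_tL_t^\top D_t(L_t,V^\star_{t+1}(L)).
\end{equation}

\begin{definition}
A policy $\pi$ is an \emph{$\epsilon$-Nash equilibrium} if $\Expl(\pi)\le\epsilon$. The set of equilibrium flows is $\cE=\{\Gamma(\pi):\Expl(\pi)=0\}$. An \emph{$\epsilon$-cover} is a family of $\epsilon$-Nash equilibria such that every $L\in\cE$ is within distance $\epsilon$ of $\Gamma(\pi)$ for some member $\pi$.
\end{definition}

The set $\cE$ is nonempty because the data are continuous \cite[Proposition 1]{GHZ}. A cover may be output in any form that determines its members without further access to the game.

\paragraph{Expansion factor.}
The map $\Phi_t$ is $(1+C_P)$-Lipschitz in $\|\cdot\|_1$. An \emph{expansion factor} is a number $\Lambda\in[1,1+C_P]$ such that
\begin{equation}\label{eq:Lambda}
\|\Phi_t(\mu\otimes\pi_t)-\Phi_t(\mu'\otimes\pi_t)\|_1\le\Lambda\|\mu-\mu'\|_1\quad\text{for all }t<T,\ \pi_t,\ \mu,\mu'\in\Delta(\mathcal S).
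\end{equation}
One can always take $\Lambda=1+C_P$. In particular $\Lambda=1$ for mean-field independent dynamics, and $\Lambda^T$ is bounded if $C_P=O(1/T)$.

\paragraph{Cost.}
An algorithm is given $\mu_0,C_P,C_r$ and $\Lambda$. An \emph{evaluation} at $(t,\ell)$ returns $P_t(\cdot|\cdot,\cdot,\ell)$ and $r_t(\cdot,\cdot,\ell)$. The \emph{cost} counts evaluations and exact arithmetic operations on real numbers, including comparison and rounding. The letter $C$ denotes constants that depend only on $S,A,C_P,C_r$. For $\epsilon\in(0,1]$, $\poly(H/\epsilon)$ denotes a factor at most $C(H/\epsilon)^{cSA}$, with $c$ an absolute constant.

\section{MF-OMP: Path formulation of mean-field games}\label{sec:omp}
\paragraph{MF-OMO.}
Up to the order and signs of the blocks of $y$, and with $y_{T+1}=0$, the objective of \cite{GHZ} is
\[
f(y,z,L)=\sum_{t=0}^T\Big(\|ZL_t-\Phi_{t-1}(L_{t-1})\|_2^2+\|Z^\top y_t-Q_t(L_t,y_{t+1})-z_t\|_2^2+z_t^\top L_t\Big).
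\]
It is minimized over $L\in\Delta^H$, $\|y\|_2\le SH(H+1)/2$, and $z\ge0$ with $\one^\top z\le SAH(H+1)$.\footnote{The last radius is printed in \cite{GHZ} as $SA(T^2+T+2)r_{\max}$. Summing the entrywise bounds that follow their Corollary 7 gives the slightly larger radius used here.} Each summand involves only neighboring times. We therefore discretize each time separately, using a finer grid at early times, whose errors have longer to grow.

\paragraph{Labels and paths.}
Fix a mesh $h\in(0,1]$, and set
\[
\delta_t=h\Lambda^{t-T},\qquad M=1+C_r+2HC_P,\qquad
\res_t(\ell,v)=\max_{s,a}\min\{\ell(s,a),D_t(\ell,v)(s,a)\}.
\]
Let $\cG_t$ consist of the points of $\Delta$ whose entries are multiples of $1/\lceil SA/\delta_t\rceil$. Every point of $\Delta$ is within $\delta_t$ of $\cG_t$ in $\|\cdot\|_1$, and $|\cG_t|\le C\delta_t^{-(SA-1)}$. A \emph{label} at time $t$ is a pair $(\ell,v)$ with $\ell\in\cG_t$ and $v\in h\Z^S\cap[-H,H]^S$, where $v=0$ if $t=T$.

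\begin{definition}[Mean-Field Occupation Measure Path, MF-OMP]
A \emph{path} is a sequence of labels $(L_t,v_{t+1})$, $t=0,\dots,T$, such that
\begin{align}
\|ZL_t-\Phi_{t-1}(L_{t-1})\|_1&\le(2+C_P)\delta_t,&&0\le t\le T,\label{P1}\\
\|v_t-B_t(L_t,v_{t+1})\|_\infty&\le3Mh,&&1\le t\le T,\label{P2}\\
\res_t(L_t,v_{t+1})&\le5Mh,&&0\le t\le T.\label{P3}
\end{align}
We call $L$ a \emph{path flow}.
\end{definition}

\begin{theorem}\label{thm:main}
The following hold for every game satisfying Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] Every equilibrium flow is within distance $h$ of a path flow.
\item[(ii)] If $L$ is a path flow and $\pi\in\Pi(L)$, then $\|\Gamma(\pi)-L\|\le CHh$ and $\Expl(\pi)\le CH^5h$.
\item[(iii)] As $h\to0$, the set of path flows converges to $\cE$ in Hausdorff distance.
\item[(iv)] The paths are in bijection with the source-sink paths of an explicit acyclic graph with at most $CH^{2S+1}h^{-(SA+S-1)}\Lambda^{(SA-1)T}$ arcs.
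\end{enumerate}
An $\epsilon$-cover can be computed deterministically at cost $\poly(H/\epsilon)\,\Lambda^{(SA-1)T}$.
\end{theorem}

The source-sink paths of an acyclic graph are the vertices of its unit flow polytope, so MF-OMP is a linear program. The theorem rests on two lemmas. Call a flow $\bar L$ \emph{$\beta$-tight} if it is consistent and $\res_t(\bar L_t,V^\star_{t+1}(\bar L))\le\beta$ for all $t$. By \eqref{eq:expl}, $\cE$ is the set of $0$-tight flows. Say that a label $(\ell,v)$ at time $t$ \emph{rounds} $\bar L$ if $\|\ell-\bar L_t\|_1\le\delta_t$ and $\|v-V^\star_{t+1}(\bar L)\|_\infty\le h$. Such a label exists at each time.

\begin{lemma}\label{lem:round}
If $\bar L$ is $h$-tight, then every sequence of labels that round $\bar L$ is a path.
\end{lemma}

\begin{lemma}\label{lem:sound}
Let $(L,v)$ be a path, $\pi\in\Pi(L)$ and $\hat L=\Gamma(\pi)$. Then $\|\hat L-L\|\le CHh$, $\|V_t^\star(\hat L)-v_t\|_\infty\le CH^3h$ for $t\ge1$, and $\hat L$ is $CH^3h$-tight.
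\end{lemma}

With a uniform grid, the same construction solves the nonconvex problem of \cite{GHZ} globally.

\begin{proposition}\label{prop:omo}
For every $\Lambda$, a feasible point of MF-OMO with $f\le\epsilon$ can be computed at cost $\poly(H/\epsilon)$.
\end{proposition}

\begin{remark}
For linear rewards and mean-field independent dynamics, \cite[Proposition 12]{GHZ} finds an exact equilibrium by solving $2^{SA(T+1)}$ linear programs. At the price of an error $\epsilon$, Theorem \ref{thm:main} finds all equilibria at cost polynomial in $T$, and allows any Lipschitz rewards.
\end{remark}

\section{Finding Nash equilibrium solutions via MF-OMP}
\subsection{Refinement and global convergence to all solutions}
\paragraph{Refinement.}
Stage $k=0,1,\dots$ has mesh $2^{-k}$. It builds the graph on a set of active labels, and keeps the labels that lie on a path of active labels. At stage $0$ all labels are active. At stage $k+1$, a label $(\ell,v)$ at time $t$ is active if some label $(\ell',v')$ kept at time $t$ in stage $k$ satisfies
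\[
\|\ell-\ell'\|_1\le2^{1-k}\Lambda^{t-T},\qquad\|v-v'\|_\infty\le2^{1-k}.
\]
Let $\cE_k$ be the set of flows of the paths of active labels at stage $k$.

\begin{theorem}[Global convergence]\label{thm:refine}
In every game, $\cE_k\to\cE$ in Hausdorff distance, and $\Expl(\pi)\le CH^52^{-k}$ for all $L\in\cE_k$ and $\pi\in\Pi(L)$.

Suppose moreover that $|r_t|\le\frac12$, and replace the rewards by $r_t(s,a,\ell)+\xi_t(s,a)$ with $\xi\in[-\frac12,\frac12]^{SAH}$.
\begin{enumerate}
\item[(i)] For Lebesgue almost every $\xi$, the set $\cE$ is finite, and there is a constant $K_0$, depending on the shifted game, with the following property. For all $k$, stage $k$ costs at most $K_0$, and the Hausdorff distance between $\cE_k$ and $\cE$ is at most $K_02^{-k}$.
\item[(ii)] If $\xi$ is random with density at most $\varrho$, then the expected number of evaluations in each stage is at most $K\varrho$, where $K$ depends only on $S,A,T,C_P,C_r$.
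\end{enumerate}
\end{theorem}

Thus the retrieval of all equilibria in \cite[Theorem 11]{GHZ} is achieved without initializations, differentiability or definability. Finiteness of $\cE$ becomes a generic conclusion, and it comes with total cost $O(\log(1/\epsilon))$.

\subsection{Finding one solution faster}
If a single equilibrium suffices, the number of actions disappears from the exponential rate.

\begin{theorem}\label{thm:one}
An $\epsilon$-Nash equilibrium can be computed deterministically at cost $\poly(H/\epsilon)\,\Lambda^{2(S-1)T}$.
\end{theorem}

\section{Sharpness of the dependence on the horizon}
Fix $S,A\ge2$ and $C_P,C_r>0$, and let $\Lambda=1+C_P$. Let $q_{\rm all}(T,\epsilon)$ be the least $q$ such that some randomized algorithm with at most $q$ evaluations outputs an $\epsilon$-cover with probability at least $2/3$ in every game satisfying Assumption \ref{ass}. Define $q_{\rm one}(T,\epsilon)$ in the same way for one $\epsilon$-Nash equilibrium.

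\begin{theorem}\label{thm:lower}
For every $\Lambda_0\in(1,\Lambda)$ there is $\epsilon>0$, independent of $T$, such that for all large $T$,
\[
\text{\rm(i)}\quad q_{\rm all}(T,\epsilon)\ge\Lambda_0^{(SA-1)T},\qquad\qquad
\text{\rm(ii)}\quad q_{\rm one}(T,\epsilon)\ge\Lambda_0^{2(S-2)T}\quad\text{if }S\ge3 .
\]
\end{theorem}

Together with Theorems \ref{thm:main} and \ref{thm:one}, this gives
\[
\lim_{\epsilon\to0}\liminf_{T\to\infty}\frac{\log q_{\rm all}(T,\epsilon)}{T\log\Lambda}=SA-1,\qquad
2S-4\le\lim_{\epsilon\to0}\liminf_{T\to\infty}\frac{\log q_{\rm one}(T,\epsilon)}{T\log\Lambda}\le2S-2,
\]
and the same holds with $\limsup$ in place of $\liminf$.

\begin{remark}
The exponential factor in \cite[Theorem 8]{GHZ} cannot be avoided by a better way of extracting a policy. By Proposition \ref{prop:omo}, an objective value $e^{-o(T)}$ is reachable at cost $e^{o(T)}$. Hence, for $S\ge3$ and small fixed $\epsilon$, no procedure with $e^{o(T)}$ evaluations turns all such points into $\epsilon$-Nash equilibria.
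\end{remark}

\section{Proofs of main results}
Assumption \ref{ass} gives, for $v,v'\in[-2H,2H]^S$,
\begin{equation}\label{eq:lip}
\|Q_t(\ell,v)-Q_t(\ell',v')\|_\infty\le M\|\ell-\ell'\|_1+\|v-v'\|_\infty .
\end{equation}
The same bound holds for $B_t$, and twice this bound holds for $D_t$ and $\res_t$.

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:omo}}
\paragraph{Proof of Lemma \ref{lem:round}.}
Compare each condition with its counterpart for $(\bar L,V^\star(\bar L))$. The left sides of \eqref{P1}, \eqref{P2} and \eqref{P3} are at most
\[
\delta_t+(1+C_P)\delta_{t-1},\qquad h+(M\delta_t+h),\qquad h+2(M\delta_t+h),
\]
respectively. The claim follows from $\delta_{t-1}\le\delta_t\le h$ and $M\ge1$. \qed

\paragraph{Proof of Lemma \ref{lem:sound}.}
The flows $L$ and $\hat L$ share the policy $\pi$, so $e_t:=\|\hat L_t-L_t\|_1=\|Z\hat L_t-ZL_t\|_1$. By \eqref{eq:Lambda} and \eqref{P1}, $e_t\le\Lambda e_{t-1}+(2+C_P)\delta_t$, with $e_{-1}=0$. Since $\Lambda\delta_{t-1}=\delta_t$, induction gives $e_t\le(t+1)(2+C_P)\delta_t\le CHh$.

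Put $b_t=\|V_t^\star(\hat L)-v_t\|_\infty$, so that $b_{T+1}=0$. By \eqref{P2} and \eqref{eq:lip}, $b_t\le b_{t+1}+Me_t+3Mh$. As $M\le CH$, we get $b_t\le CH^3h$. Finally, by \eqref{P3},
\[
\res_t(\hat L_t,V^\star_{t+1}(\hat L))\le5Mh+2Me_t+2b_{t+1}\le CH^3h .
\]
This proves the lemma. \qed

\paragraph{Proof of Theorem \ref{thm:main}.}
Part (i) follows from Lemma \ref{lem:round}. For any flow $L$, \eqref{eq:bounds} gives
\begin{equation}\label{eq:gap}
L_t^\top D_t(L_t,V^\star_{t+1}(L))\le2SAH\res_t(L_t,V^\star_{t+1}(L)),
\end{equation}
so (ii) follows from Lemma \ref{lem:sound} and \eqref{eq:expl}. By Lemma \ref{lem:sound} and continuity, every limit of path flows as $h\to0$ is $0$-tight. Together with (i) and the compactness of $\Delta^H$, this proves (iii).

For (iv), take as nodes a source, a sink, the labels satisfying \eqref{P3}, and junctions $(t,\mu,v)$ with $1\le t\le T$, $\mu\in Z\cG_t$ and $v\in h\Z^S$. The arcs are:
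\begin{itemize}
\item from the source to each label at time $0$ that satisfies \eqref{P1}, and from each label at time $T$ to the sink;
\item from a label $(\ell,v)$ at time $t-1$ to $(t,\mu,v)$, if $\|\mu-\Phi_{t-1}(\ell)\|_1\le(2+C_P)\delta_t$;
\item from $(t,Z\ell',v)$ to a label $(\ell',v')$ at time $t$, if $\|v-B_t(\ell',v')\|_\infty\le3Mh$.
\end{itemize}
Junctions that meet no arc are omitted. Two consecutive labels determine the junction between them, which gives the bijection. Each label has at most $C$ outgoing and $(6M+1)^S$ incoming arcs, and they can be listed after one evaluation. There are at most $CH(\Lambda^T/h)^{SA-1}(3H/h)^S$ labels. This proves (iv).

The same construction applies to any set of $n$ labels. Equal junctions are identified by sorting, and a forward and a backward search find the labels that lie on paths. The cost is at most
\begin{equation}\label{eq:cost}
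CH^Sn\log(2Hn).
\end{equation}
Taking all labels, $h=\epsilon/(CH^5)$ with $C$ large, and one policy in $\Pi(L)$ for each path flow $L$, we obtain an $\epsilon$-cover at the stated cost. \qed

\paragraph{Proof of Proposition \ref{prop:omo}.}
Use $\delta_t=h$ for all $t$. The proofs of Lemma \ref{lem:round} and of \eqref{eq:cost} are unchanged, so we find a path $(L,v)$ at cost $\poly(H/h)$. By \eqref{P2} and \eqref{eq:lip}, $\|V^\star_t(L)-v_t\|_\infty\le3MHh$. Hence $\res_t(L_t,V^\star_{t+1}(L))\le11MHh$.

Set $y_t=V_t^\star(L)$ and $z_t=D_t(L_t,y_{t+1})$. This point is feasible by \eqref{eq:bounds}, and the middle terms of $f$ vanish. By \eqref{P1} and \eqref{eq:gap}, $f\le CHh^2+CH^4h$. Take $h=\epsilon/(CH^4)$ with $C$ large. \qed

\subsection{Proof of Theorem \ref{thm:refine}}
Let $\bar L\in\cE$. If all labels that round $\bar L$ are active at stage $k$, then they are kept, by Lemma \ref{lem:round}. By the triangle inequality, all labels that round $\bar L$ at stage $k+1$ are then active. So $\bar L$ is within $2^{-k}$ of $\cE_k$ for every $k$, and the first assertion follows from Theorem \ref{thm:main}(ii) and (iii).

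In the rest of the proof, $Q_t$ refers to the unshifted rewards, while $V^\star$, $\cE$, tightness and paths refer to the shifted game. The letter $K$ denotes constants that depend only on $S,A,T,C_P,C_r$.

\medskip\noindent\emph{Step 1: A parametrization.}
Let $n=SAH$ and $U=[-H-1,H+1]^n$. For $u\in\R^n$, let $\pi^u_t(\cdot|s)$ be the Euclidean projection of $u_t(s,\cdot)$ onto $\Delta(\mathcal A)$, and let $q^u=u-\pi^u$. By the optimality condition for this projection, $u\mapsto(\pi^u,q^u)$ is a bijection onto the pairs $(\pi,q)$ in which each $\pi_t(\cdot|s)$ is supported on the maximizers of $q_t(s,\cdot)$. Define
\[
L^u=\Gamma(\pi^u),\qquad V^u_t(s)=\max_aq^u_t(s,a),\qquad V^u_{T+1}=0,\qquad\Psi(u)_t=q^u_t-Q_t(L^u_t,V^u_{t+1}).
\]
These maps do not depend on $\xi$. They are locally Lipschitz, and $K$-Lipschitz on $U$. If $\Psi(u)=\xi$, then $q^u$ solves the Bellman equations of the shifted game against $L^u$, and $\pi^u$ is greedy for it. Hence $L^u\in\cE$ and $V^u=V^\star(L^u)$.

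\medskip\noindent\emph{Step 2: Tight flows are near solutions.}
We claim that for each $\beta$-tight flow $\hat L$ there is $u\in U$ with
\begin{equation}\label{eq:lift}
\|L^u-\hat L\|\le K\beta,\qquad V^u=V^\star(\hat L),\qquad\|\Psi(u)-\xi\|_\infty\le K\beta .
\end{equation}
Let $\hat q_t=\xi_t+Q_t(\hat L_t,V^\star_{t+1}(\hat L))$. Call $a$ good at $(t,s)$ if $\hat q_t(s,a)$ is within $\beta$ of $\max_{a'}\hat q_t(s,a')$. Obtain $q$ from $\hat q$ by raising the good entries to this maximum. Obtain $\pi'$ from a policy in $\Pi(\hat L)$ by moving the probability of the other actions to a good one. Then $u=\pi'+q$ lies in $U$, $\pi^u=\pi'$, and $V^u=V^\star(\hat L)$.

By tightness, $\hat L_t(s,a)\le\beta$ when $a$ is not good. Therefore
\[
\|L^u_t-\hat L_t\|_1\le(1+C_P)\|L^u_{t-1}-\hat L_{t-1}\|_1+2SA\beta,
\]
with the first term absent for $t=0$. This gives the first bound in \eqref{eq:lift}. The last follows from $\|q-\hat q\|_\infty\le\beta$ and \eqref{eq:lip}.

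Taking $\beta=0$ shows that $\cE=\{L^u:u\in U_\xi\}$, where $U_\xi=U\cap\Psi^{-1}(\xi)$. Combining \eqref{eq:lift} with Lemma \ref{lem:sound}, every path $(L,v)$ of mesh $h$ admits $u\in U$ with
\begin{equation}\label{eq:near}
\|L-L^u\|+\max_{t\ge1}\|v_t-V_t^u\|_\infty+\|\Psi(u)-\xi\|_\infty\le Kh .
\end{equation}

\medskip\noindent\emph{Step 3: Proof of (i).}
By Rademacher's theorem, $\Psi:\R^n\to\R^n$ is differentiable outside a null set, and locally Lipschitz maps send null sets to null sets. By the area formula, the points with singular derivative also have a null image \cite[Chapter 3]{EG}. So for almost every $\xi$, the map $\Psi$ has an invertible derivative at each $u^\star\in U_\xi$. Near such a point, $\|\Psi(u)-\xi\|_\infty$ is at least a positive multiple of $\|u-u^\star\|_\infty$. The compact set $U_\xi$ is therefore finite, and so is $\cE$.

Away from $U_\xi$, the function $\|\Psi-\xi\|_\infty$ is bounded below on $U$ by compactness. Hence there is $K_1$ with $\operatorname{dist}(u,U_\xi)\le K_1\|\Psi(u)-\xi\|_\infty$ on $U$. By \eqref{eq:near}, every path of mesh $h$ is within $K_2h$ of one of the finitely many pairs $(L^{u^\star},V^{u^\star})$, with $K_2$ independent of $h$. This gives the Hausdorff bound. Since $h/\delta_t\le\Lambda^T$, it also bounds the number of kept labels independently of $k$. Each kept label activates at most $C$ labels, so \eqref{eq:cost} bounds the cost of every stage.

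\medskip\noindent\emph{Step 4: Proof of (ii).}
After enlarging $K$, we may take $u\in U\cap h\Z^n$ in \eqref{eq:near}. There are at most $Kh^{-n}$ such points. Each satisfies $\|\Psi(u)-\xi\|_\infty\le Kh$ with probability at most $\varrho(2Kh)^n$, and each accounts for at most $K$ labels. So the expected number of kept labels is at most $K\varrho$ at every stage. The same holds for active labels, including those of stage $0$ because $\varrho\ge1$. Each active label needs one evaluation. \qed

\subsection{Proof of Theorem \ref{thm:one}}
Let $h=\epsilon/(CH^5)$ with $C$ large. We find a small set of labels that still contains a path.

\medskip\noindent\emph{Step 1: An interpolated best response.}
Let $W=\{v\in[-2H,2H]^S:v(S)=0\}$. Triangulate the polytope $\Delta(\mathcal S)\times W\times\Delta$ by $\poly(H/\epsilon)$ simplices of diameter at most $h/(2M)$ in the norm $\|\mu\|_1+\|v\|_\infty+\|\ell\|_1$, for instance by edgewise subdivision of a fixed triangulation. At a vertex $(\mu,v,\ell)$ put $R_t(\mu,v,\ell)=\mu\otimes\pi_t$, where $\pi_t$ is greedy for $Q_t(\ell,v)$. Extend $R_t$ affinely on each simplex. Then $R_t$ is continuous, takes values in $\Delta$, and satisfies
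\begin{equation}\label{eq:R}
ZR_t(\mu,v,\ell)=\mu,\qquad R_t(\mu,v,\ell)(s,a)>0\ \Longrightarrow\ D_t(\ell,v)(s,a)\le h .
\end{equation}
Indeed, a positive entry means that $D_t(\cdot,\cdot)(s,a)$ vanishes at a vertex of the simplex, and \eqref{eq:lip} applies.

On each full-dimensional simplex, the linear part of $R_t$ in $\ell$ is an endomorphism $J$ of the space of zero-sum vectors. The polynomial $\det(I-\lambda J)$ equals $1$ at $\lambda=0$, so it has fewer than $SA$ roots. By testing $\poly(H/\epsilon)$ values we find $\lambda\in[1-h,1]$ that is not a root for any time or simplex. Set
\[
\tilde R_t(\mu,v,\ell)=\lambda R_t(\mu,v,\ell)+(1-\lambda)\,\mu\otimes\pi^{\rm unif},
\]
where $\pi^{\rm unif}$ is uniform on $\mathcal A$. On each simplex, the equation $\ell=\tilde R_t(\mu,v,\ell)$ determines $\ell$ as an affine function of $(\mu,v)$. So its solutions $\ell$ lie in a union $X_t$ of $\poly(H/\epsilon)$ affine spaces of dimension at most $2(S-1)$. These spaces are computed at cost $\poly(H/\epsilon)$.

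\medskip\noindent\emph{Step 2: A tight flow inside these spaces.}
Let $\bar V_t(L)=V_t^\star(L)-V_t^\star(L)(S)\one$, which lies in $W$. By Brouwer's theorem there is a flow $\bar L$ with
\[
\bar L_t=\tilde R_t\big(\Phi_{t-1}(\bar L_{t-1}),\bar V_{t+1}(\bar L),\bar L_t\big),\qquad t=0,\dots,T .
\]
Then $\bar L_t\in X_t$, and $\bar L$ is consistent by \eqref{eq:R}. Adding a constant to $v$ does not change $D_t$. So \eqref{eq:R} also shows that $\bar L_t(s,a)\le1-\lambda\le h$ whenever $D_t(\bar L_t,V^\star_{t+1}(\bar L))(s,a)>h$. Hence $\bar L$ is $h$-tight. The algorithm does not compute $\bar L$.

\medskip\noindent\emph{Step 3: The restricted graph.}
In each affine space of $X_t$, a lattice gives $C\delta_t^{-2(S-1)}$ points that form a $\delta_t$-net, in $\|\cdot\|_1$, of its intersection with the Euclidean unit ball. This ball contains $\Delta$. Retain the labels $(\ell,v)$ at time $t$ for which $\ell$ is within $2\delta_t$ of a net point. Each net point contributes at most $C$ values of $\ell$, so there are $\poly(H/\epsilon)\Lambda^{2(S-1)T}$ retained labels.

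They include all labels that round $\bar L$, and hence a path, by Lemma \ref{lem:round}. We find a path at the cost given by \eqref{eq:cost}, and conclude by Theorem \ref{thm:main}(ii). \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $d=S-1$, let $\bar\mu$ be uniform on $\mathcal S$, and take $\mu_0=\bar\mu$. Write $e_1,\dots,e_d$ for the unit vectors of $\R^d$. For $w\in\R^d$ put $Ew=(w,-\sum_iw_i)\in\R^S$, so that $\|w\|_\infty\le\|Ew\|_1\le2d\|w\|_\infty$. Along a flow write
\[
p_t=E^\top V_t^\star=\big(V_t^\star(i)-V_t^\star(S)\big)_{i\le d}.
\]
Let $\chi(s,a)=e_s$ if $s\le d$ and $a=1$, and $\chi(s,a)=0$ otherwise. Choose $\vartheta\in(0,1)$ so small that $\Lambda_1=1+C_P/(1+\vartheta)$ satisfies $\Lambda_1^{1-\vartheta}>\Lambda_0$. Assume $T\ge\max\{2,1/C_P\}$.

\paragraph{An amplifier.}
Put $\alpha=1/T$, $\rho=\alpha/(SC_P)$, $b=\min\{1,C_r\}$ and $J(\nu)=\nu/(1+\|\nu\|_1/\rho)$. A game \emph{amplifies from time $\tau$} if for all $t\ge\tau$,
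\[
P_t(s'|s,a,\ell)=(1-\alpha)\one_{\{s'=s\}}+\frac\alpha S+C_PJ(Z\ell-\bar\mu)(s'),\qquad
r_t(s,a,\ell)=b\,\one_{\{s\le d\}}\Big(Z\ell(s)-\frac1S\Big).
\]
These are probability vectors, because $J$ preserves zero sums and $\|J\|_1\le\rho$. If $n=\|\nu\|_1/\rho\ge n'=\|\nu'\|_1/\rho$, then
\[
\|J(\nu)-J(\nu')\|_1\le\frac{\|\nu-\nu'\|_1}{1+n}+\frac{\rho n'(n-n')}{(1+n)(1+n')}\le\frac{1+2n'}{(1+n)(1+n')}\|\nu-\nu'\|_1\le\|\nu-\nu'\|_1 .
\]
So these data satisfy Assumption \ref{ass}.

\begin{lemma}\label{lem:amp}
Suppose a game amplifies from time $\tau\le(1-\vartheta)T$, and let $L$ be a consistent flow with $ZL_\tau=\bar\mu+Ew$. Then $p_\tau$ is a continuous function of $w$ alone, and it is a positive multiple of $w$. Moreover,
\[
\|w\|_\infty\ge\Lambda_1^{\tau-(1-\vartheta)T}\quad\Longrightarrow\quad\|p_\tau\|_\infty\ge c_0:=\frac{b\vartheta^2}{32\,dSC_P}.
\]
\end{lemma}

\begin{proof}
For $t\ge\tau$ write $ZL_t=\bar\mu+Ew_t$. The consistency and Bellman equations read
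\[
w_{t+1}=\Big(1-\alpha+\frac{C_P}{1+\|Ew_t\|_1/\rho}\Big)w_t,\qquad p_t=bw_t+(1-\alpha)p_{t+1},\qquad p_{T+1}=0 .
\]
This gives the first assertions. The factor in parentheses is always at least $1-\alpha$, and it is at least $(1-\alpha)\Lambda_1$ when $\|Ew_t\|_1\le\vartheta\rho$. By induction,
\[
\|Ew_t\|_1\ge(1-\alpha)^{t-\tau}\min\{\Lambda_1^{t-\tau}\|Ew\|_1,\vartheta\rho\}.
\]
We have $(1-\alpha)^T\ge\frac14$ and $\vartheta\rho\le1$. Under the hypothesis on $w$, it follows that $\|w_t\|_\infty\ge\vartheta\rho/(8d)$ for all $t\in[(1-\vartheta)T,T]$. There are at least $\vartheta T$ such times, and all $w_t$ point in the same direction. Hence $\|p_\tau\|_\infty\ge\frac b4\,\vartheta T\cdot\vartheta\rho/(8d)=c_0$.
\end{proof}

\paragraph{Proof of part (i).}
We hide an equilibrium in a small ball. Put
\[
\kappa=\min\{1/(2S),C_P/4\},\qquad\gamma=\min\{1,\kappa c_0/2\},\qquad\delta=\kappa^{-1}\Lambda_1^{2-(1-\vartheta)T},
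\]
and take $T$ large. Write $\ell^{(1)}=\sum_s\ell(s,1)$. For a $1$-Lipschitz function $\varphi:\Delta\to[0,1]$, consider the game that amplifies from time $2$ and has
\begin{align*}
P_0(\cdot|s,a,\ell)&=\bar\mu+\kappa E\chi(s,a),&r_0&=0,\\
P_1(\cdot|s,a,\ell)&=\bar\mu+\kappa\big(\one_{\{a=1\}}-\ell^{(1)}+\varphi(\ell)\big)Ee_1,&r_1(s,a,\ell)&=-\gamma\one_{\{a=1\}}.
\end{align*}
It satisfies Assumption \ref{ass}. Let $L=\Gamma(\pi)$. Then $L_1$ does not depend on $\varphi$, and $ZL_2=\bar\mu+\kappa\varphi(L_1)Ee_1$. At time $1$, in every state, the advantage of action $1$ over each other action is $\kappa p_2(1)-\gamma$. The value $V_1^\star$ is constant across states, so at all other times every action is optimal.

As $\pi_0$ varies, $ZL_1$ fills a set with nonempty interior in $\Delta(\mathcal S)$. Hence the attainable values of $L_1$ with $L_1^{(1)}>\frac12$ contain a nonempty open subset of $\Delta$ that does not depend on $T$. This subset contains $n\ge c\,\delta^{-(SA-1)}$ disjoint closed balls of radius $\delta$ in $\|\cdot\|_1$, with $c>0$ independent of $T$.

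To the ball with center $\ell^\circ$ associate the game with $\varphi(\ell)=(\delta-\|\ell-\ell^\circ\|_1)^+$. By Lemma \ref{lem:amp}, the advantage is continuous in $L_1$, positive at the center, and equal to $-\gamma$ on the boundary. It therefore vanishes somewhere in the ball. So this game has an equilibrium with $L_1^{(1)}>\frac12$.

In the base game $\varphi=0$, we have $\Expl(\pi)=\gamma L_1^{(1)}$. With $\epsilon=\gamma/4$, every member of an $\epsilon$-cover of the base game thus has $L_1^{(1)}\le\frac14$. Since $\epsilon\le\frac14$, such a family is not an $\epsilon$-cover of any of the $n$ other games.

Run an algorithm with $q$ evaluations on the base game. Some ball is queried at time $1$ with probability at most $q/n$. If that ball is not queried, the run is the same in the associated game. The algorithm therefore fails in that game with probability at least $\frac23-\frac qn$, which forces $q\ge n/3$. Since $\Lambda_1^{1-\vartheta}>\Lambda_0$, part (i) follows. \qed

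\paragraph{Proof of part (ii).}
Now $d\ge2$. A \emph{discrete Brouwer function} is a map $g:\{0,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $j+g(j)$ always lies in the grid, and $\|g(j)-g(j')\|_\infty\le1$ whenever $\|j-j'\|_\infty\le1$. Every such map has a zero. We use the following result.

\begin{proposition}[Chen and Teng {\cite[Theorem 2.2]{CT}}]\label{prop:CT}
There is $c_d>0$ such that, for large $N$, any randomized algorithm that finds a zero of every discrete Brouwer function makes at least $c_dN^{d-1}$ queries in expectation on some such function.
\end{proposition}

Let $\hat g$ be the multilinear interpolation of $g$ on $[0,N]^d$. In the norm $\|\cdot\|_\infty$, it is bounded by $1$ and is $1$-Lipschitz in each variable. Its $i$-th component is nonnegative on the face $j_i=0$ and nonpositive on the face $j_i=N$. The vertices of a unit cube never carry both $e_i$ and $-e_i$. Hence $\|\hat g\|_1=1$, and $\|\hat g\|_\infty\ge1/d$, on each unit cube with no zero of $g$ among its vertices.

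In the game below, the population selects a point of $[0,1]^d$ during times $0,\dots,m$, refining it by a large factor $G$ at each step. At time $m$ the state distribution holds the coarse position and the action distribution holds the fine position. Each supplies a resolution $G^m$, which allows $N=G^{2m}$.

\medskip\noindent\emph{Step 1: The game.}
The parameters are chosen in the following order: a small $\kappa\in(0,1)$ depending only on $S$ and $C_P$; an odd integer $G\ge d$; and a small $\theta\in(0,1)$ depending on $G,S,C_r$. Let $m$ be the largest integer with
\begin{equation}\label{eq:m}
(G\Lambda_1/\kappa)^{m+1}\le\Lambda_1^{(1-\vartheta)T}.
\end{equation}
For large $T$ we have $2\le m+1\le(1-\vartheta)T$. Let $g$ be a discrete Brouwer function with $N=G^{2m}$.

Let $\clip$ be the projection of $\R$ onto $[0,1]$, and let $\tri(u)=\operatorname{dist}(u,2\Z)$. Note that $\tri(G\tri(u))=\tri(Gu)$. For $j\in\Z$ and $y\in[0,1]$, let $\sigma(j,y)$ be the point of $[j,j+1]$ at which $\tri$ equals $y$. Define
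\[
Y(x)=\clip(4x-\tfrac32),\qquad F(x)=\tfrac14+\tfrac12\tri(GY(x)).
\]
Then $\frac14\le F\le\frac34$. Also $(Y,F)=(0,\frac14)$ for $x\le\frac38$, and $(Y,F)=(1,\frac34)$ for $x\ge\frac58$. Scalar functions act on vectors coordinatewise. For $i\le d$ put
\[
x(\ell)_i=\frac{\ell(i,1)}{\max\{Z\ell(i),1/(2S)\}},\qquad w_t(\ell)_i=\clip\big(\kappa^{-t}(Z\ell(i)-1/S)\big).
\]
With $\zeta$ uniform on $[-\frac18,\frac18]^d$, define random points of $[0,1]^d$ by
\[
\omega_0(\ell)=Y(x(\ell)),\qquad
\omega_t(\ell)=\clip\Big(G^{-t}\sigma\big(\lfloor G^tw_t(\ell)+\zeta\rfloor,\,Y(x(\ell))\big)\Big)\quad(1\le t\le m).
\]
Let $o_t(\ell)=\mathbb E\,\omega_t(\ell)$ for $t<m$, and $o_m(\ell)=G^{-m}\,\mathbb E\,\hat g(N\omega_m(\ell))$. Write $\bar\chi(\ell)=\sum_{s,a}\ell(s,a)\chi(s,a)$. The game amplifies from time $m+1$, and for $t\le m$,
\begin{align*}
P_t(\cdot|s,a,\ell)&=\bar\mu+E\big(\kappa\chi(s,a)-\kappa\bar\chi(\ell)+\kappa^{t+1}o_t(\ell)\big),\\
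r_t(i,a,\ell)&=\theta x(\ell)_i-\theta\kappa F(x(\ell)_i)\one_{\{a=1,\ t<m\}}\quad(i\le d),\qquad r_t(S,a,\ell)=0 .
\end{align*}

We check Assumption \ref{ass}. Regard $o_t$ as a function of $w_t$ and $Y(x)$. It is bounded by $1$ in $\|\cdot\|_\infty$, and it is $1$-Lipschitz in each coordinate of $Y(x)$; for $t=m$ this is because $G^{-m}NG^{-m}=1$. In each coordinate of $G^tw_t$, it is a moving average over a window of length $\frac14$ of a step function whose jumps lie at the integers and have size at most $2G^{-t}$. So it is $8$-Lipschitz in each coordinate of $w_t$.

The coordinates of $x$ are $4S$-Lipschitz in $\ell$, and those of $w_t$ are $\kappa^{-t}$-Lipschitz. Hence the Lipschitz constant of $P_t$ and the distance from $P_t$ to $\bar\mu$ are at most $\kappa$ times a constant that depends only on $S$. Fix $\kappa$ so that $P_t$ is $C_P$-Lipschitz and all its entries are at least $1/(2S)$. As $F$ is $2G$-Lipschitz, a small $\theta$ makes the rewards admissible. One evaluation of the game needs at most $4^d$ values of $g$.

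\medskip\noindent\emph{Step 2: Incentives.}
Set $\eta=\min\{\theta\kappa/32,\kappa c_0\}$ and $\epsilon=\eta/(16S)$; neither depends on $T$. Let $\pi$ be an $\epsilon$-Nash equilibrium and $L=\Gamma(\pi)$. For $t\le m$ we have $ZL_t\ge1/(2S)$, so $x_t:=x(L_t)=(\pi_t(1|i))_{i\le d}$. Moreover,
\begin{equation}\label{eq:fwd}
ZL_{t+1}=\bar\mu+\kappa^{t+1}Eo_t(L_t)\quad(t\le m),\qquad w_{t+1}(L_{t+1})=o_t(L_t)\quad(t<m).
\end{equation}

Fix a state $i\le d$, and drop the coordinate index $i$ in this step and the next. Let $I_t$ be the advantage of action $1$ over each other action at $(t,i)$, in terms of optimal $Q$-values. For $t\le m$ the Bellman equations give
\[
I_t=\kappa p_{t+1}-\theta\kappa F(x_t)\one_{\{t<m\}},\qquad p_t=\theta x_t+I_t^+ .
\]
Thus $I_{t-1}=\theta\kappa(x_t-F(x_{t-1}))+\kappa I_t^+$ for $1\le t\le m$. By \eqref{eq:expl}, $(1-x_t)I_t^++x_tI_t^-\le2S\epsilon=\eta/8$, so
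\begin{equation}\label{eq:br}
I_t\ge\eta\ \Longrightarrow\ x_t\ge\tfrac78,\qquad I_t\le-\eta\ \Longrightarrow\ x_t\le\tfrac18 .
\end{equation}
We deduce, for $1\le t\le m$,
\begin{equation}\label{eq:chain}
x_t\ge F(x_{t-1})+\tfrac1{16}\ \Longrightarrow\ x_{t-1}\ge\tfrac78,\qquad
x_t\le F(x_{t-1})-\tfrac1{16}\ \Longrightarrow\ x_{t-1}\le\tfrac18 .
\end{equation}
Indeed, in the first case $I_{t-1}\ge\theta\kappa/16\ge\eta$. In the second case $x_t<\frac78$, so $I_t^+<\eta$ and $I_{t-1}\le-\theta\kappa/16+\eta\le-\eta$.

\medskip\noindent\emph{Step 3: The averaging is inactive along $L$.}
We show by induction on $t\le m$ that $\omega_t:=\omega_t(L_t)$ does not depend on $\zeta$, and that $\tri(G^t\omega_t)=Y(x_t)$. This is clear for $t=0$. Assume it for $t-1$. By \eqref{eq:fwd}, $X:=G^tw_t(L_t)=G^t\omega_{t-1}\in[0,G^t]$. Also $\tri(X)=\tri(GY(x_{t-1}))$, so
\[
F(x_{t-1})=\tfrac14+\tfrac12\tri(X).
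\]
If $X$ is farther than $\frac18$ from the integers, then $\lfloor X+\zeta\rfloor=\lfloor X\rfloor\in\{0,\dots,G^t-1\}$. The claim then follows from the definition of $\sigma$. Otherwise $|X-j|\le\frac18$ for an integer $j\in[0,G^t]$.
\begin{itemize}
\item If $j$ is even, then $F(x_{t-1})\le\frac5{16}$, so $x_{t-1}<\frac78$. By \eqref{eq:chain}, $x_t<\frac38$, and $Y(x_t)=0$.
\item If $j$ is odd, then $F(x_{t-1})\ge\frac{11}{16}$, so $x_{t-1}>\frac18$. By \eqref{eq:chain}, $x_t>\frac58$, and $Y(x_t)=1$.
\end{itemize}
In both cases $Y(x_t)=\tri(j)$, so $\sigma(j-1,Y(x_t))=\sigma(j,Y(x_t))=j$. Hence $\omega_t=jG^{-t}$ for every $\zeta$, which completes the induction. The same argument shows that $\omega_t=\omega_{t-1}$ whenever $\omega_{t-1}\in\{0,1\}$.

If $x_m\ge\frac78$, then \eqref{eq:chain} and $F\le\frac34$ give $x_{m-1},\dots,x_0\ge\frac78$ in turn. Thus $\omega_0=1$, and so $\omega_m=1$. In the same way, $x_m\le\frac18$ gives $\omega_m=0$. By \eqref{eq:br} and $I_m=\kappa p_{m+1}$, we obtain in each coordinate
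\begin{equation}\label{eq:ends}
p_{m+1}(i)\ge c_0\ \Longrightarrow\ \omega_m(i)=1,\qquad p_{m+1}(i)\le-c_0\ \Longrightarrow\ \omega_m(i)=0 .
\end{equation}

\medskip\noindent\emph{Step 4: Recovering a zero.}
Take a unit cube of the grid that contains $N\omega_m$, and suppose that none of its vertices is a zero of $g$. By \eqref{eq:fwd}, $ZL_{m+1}=\bar\mu+Ew$ with $w=\kappa^{m+1}G^{-m}\hat g(N\omega_m)$. By $G\ge d$ and \eqref{eq:m},
\[
\|w\|_\infty\ge(\kappa/G)^{m+1}\ge\Lambda_1^{m+1-(1-\vartheta)T}.
\]
Lemma \ref{lem:amp} gives a coordinate $i$ for which $|p_{m+1}(i)|\ge c_0$ and $\hat g_i(N\omega_m)$ has the same strict sign as $p_{m+1}(i)$. By \eqref{eq:ends}, this contradicts the sign of $\hat g_i$ on the faces $j_i=N$ and $j_i=0$. So a vertex of the cube is a zero.

The point $\omega_m$ is computed from $\pi$ without querying $g$. Hence an algorithm with $q$ evaluations finds a zero with probability at least $2/3$, using at most $4^dq+2^d$ queries. Repeat it until a zero is verified. Proposition \ref{prop:CT} then gives
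\[
\tfrac32(4^dq+2^d)\ge c_d\,G^{2m(S-2)}.
\]
Finally, by the choice of $m$,
\[
\lim_{T\to\infty}\frac{m\log G}{T}=(1-\vartheta)\log\Lambda_1\cdot\frac{\log G}{\log(G\Lambda_1/\kappa)} .
\]
Since $\kappa$ does not depend on $G$, we can fix $G$ so large that this limit exceeds $\log\Lambda_0$. Part (ii) follows. \qed

\section{Extensions}
\paragraph{Equilibrium selection.}
Let $c_t:\Delta\to\R$ be known $1$-Lipschitz functions, and give the label $(\ell,v)$ at time $t$ the weight $c_t(\ell)$. Let $L$ be the flow of a path of maximum weight, and $\pi\in\Pi(L)$. By Theorem \ref{thm:main}(i) and (ii),
\[
\sum_tc_t(\Gamma(\pi)_t)\ge\max_{\bar L\in\cE}\sum_tc_t(\bar L_t)-CH^2h .
\]
So the cost of an $\epsilon$-cover also buys an $\epsilon$-Nash equilibrium that is, up to $\epsilon$, as good as the best exact equilibrium.

\paragraph{Interaction through states only.}
If the data depend on $\ell$ only through $Z\ell$, then MF-OMP needs just one evaluation for each point of $Z\cG_t$. That is $\poly(H/\epsilon)\Lambda^{(S-1)T}$ evaluations in total. By Theorem \ref{thm:lower}(ii), interaction through actions therefore strictly raises the exponential rate of $q_{\rm one}$ when $S\ge4$.

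\paragraph{Open questions.}
We have not determined the exact exponent for one equilibrium within $[2S-4,2S-2]$; in particular, the case $S=2$ is open. The powers of $H/\epsilon$ have not been optimized, and the algorithms have not been tested numerically.

\end{document}
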